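# State-Tracking with Machine Numbers: The Exponent of a Group Determines the Depth of DeltaProduct

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaProduct solves every finite group word problem with at most four layers, and RWKV-7 recognizes every regular language with four. These results hold in finite precision in the sense that the hidden states take finitely many real values. The values include $\cos(2\pi/m)$, which is in general not a machine number. We ask how many layers are needed when states are stored in an integer, fixed-point or floating-point format, of any size, and the answer must not depend on how they are rounded. We show that no constant number suffices. For every finite group, the minimal depth is determined to within two layers by the exponent $e$ of the group. With $n_h$ Householder factors per token it equals $\max(0,\log^* e-\log^* n_h)+O(1)$. We find the exact depth for all abelian groups and for symmetric groups of prime degree: addition modulo $p$ is exactly as hard as the $S_p$ word problem. For RWKV-7 we determine the depth of every regular language up to an additive constant. Finally, for symmetric groups, four-bit arithmetic comes within two layers of the best depth at any precision.

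## 1 Introduction

Linear RNNs can be trained in parallel over the sequence, and their state-transition matrices decide which state-tracking problems they can solve [5]. DeltaNet [4] uses one generalized Householder matrix per token, and DeltaProduct [1] uses a product of $n_h$ of them. Siems et al. [1] showed that a little depth makes up for a small $n_h$: four layers solve every group word problem, and three suffice if $n_h\ge2$.

Their construction, like the one for RWKV-7 [3], starts from a clock that rotates a vector by $2\pi/m$. The clock visits only $m$ states, but for most $m$ no choice of coordinates makes all of them rational. A computer has to round them, and the recurrence does not correct the errors. This raises the question we study: *are irrational numbers a convenience of the proof, or is constant depth impossible without them?*

We show that they are essential. A rational matrix with a primitive $m$-th root of unity as an eigenvalue has all of them as eigenvalues, so an exact rotation of large order has large rank. A layer can accumulate this rank over many tokens, but only if the layers below already supply a slow clock. Each layer therefore lengthens the clock by one exponential and no more. We then show that, up to two layers, this is the only obstruction for any group.

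Our contributions are the following:

- We define state-tracking in a machine format with unspecified rounding. We prove a depth lower bound that holds for every format, every width and all real weights (Section 4).
- We match this bound within two layers for every finite group, and exactly for abelian groups and for $S_p$ with $p$ prime (Theorem 1). With $L$ layers, $S_n$ needs $n_h\sim\ln\cdots\ln n$, with $L-1$ logarithms.
- We extend the characterization to all permutation automata and, for RWKV-7, to all regular languages (Theorem 2). We also give a nearly optimal four-bit construction for $S_n$ (Theorem 3).

## 2 Background

**Linear RNNs.** A network has $L$ layers, each with finitely many heads. A head updates a matrix state by

$$H_t=A(z_t)H_{t-1}+B(z_t).\tag{1}$$

Here $z_t$ consists of the token $x_t$ and the time-$t$ outputs of all heads in lower layers. A decoder maps $x_t$ and the outputs of all heads to the prediction. As in [1, Appendix B.1], the decoder and the maps producing the coefficients are arbitrary functions.

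**DeltaProduct and RWKV-7.** We write $r=n_h$. A DeltaProduct head performs $r$ steps $H\leftarrow H-\beta k(k^\top H-v^\top)$ per token, with $\|k\|=1$ and $\beta\in[0,2]$. Thus $A$ is a product of $r$ generalized Householder matrices $I-\beta kk^\top$. The gated variant multiplies $A$ by a scalar in $[0,1]$.

An *RWKV-7 product* [1] instead uses $r$ factors $\mathrm{diag}(w)-2k(k\odot a)^\top$, where $w$ and $a$ have entries in $[0,1]$. The case $r=1$ is the version of RWKV-7 used in the expressivity results of [3]. Its factors include the generalized Householder matrices and the copy matrices $I-(e_i-e_j)e_i^\top$.

**State-Tracking and Word Problems.** Let $\mathcal A=(\Sigma,Q,q_0,\delta)$ be a finite automaton with all states reachable. Tracking $\mathcal A$ means predicting its state $q_t$ after each token. For a word $w$, let $\delta_w:Q\to Q$ be its action, and let $\mathrm{ord}(w)$ be the least common multiple of the cycle lengths of $\delta_w$. In a *permutation automaton* every $\delta_w$ is bijective.

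The word problem of a finite group $G$ is the case $\Sigma=Q=G$ and $q_t=x_t\cdots x_1$. The *exponent* of $G$ is the least common multiple of the orders of its elements.

## 3 Related Work

**Constant-depth constructions.** Grazzi et al. [2] solve $S_n$ in one layer with $n-1$ reflections, and every cyclic group with two DeltaNet layers. Peng et al. [3] introduced the scheme of a clock, a token buffer and a delayed update, which Siems et al. [1] adapted to DeltaProduct. Merrill et al. [6] extended such simulations to weighted automata. Siems et al. [7] make the arithmetic explicit, using exact finite datatypes and clocks over an algebraic number field. We reuse the delayed update. Our lower bounds concern a stricter arithmetic and do not contradict these results.

**Lower bounds.** Feeding a periodic input and following it through the layers is the method of [2, 8]. Howe [9] relates the $n_h$ needed by one layer to reflection length. Shakerinava et al. [10] characterize depth for diagonal recurrences by subnormal series with abelian factors. We know of no earlier result showing that DeltaProduct with $\beta\in[0,2]$, or RWKV-7, needs unbounded depth on groups.

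**Arithmetic.** Expressivity depends on the arithmetic model [11]. A fixed rounding rule is a nonlinearity, and it can sustain oscillations that exact arithmetic would damp [12, 13]. If every step may be perturbed, affine recurrences cannot correct the errors that matter for state-tracking [14]. In our model a network may rely on representable results being exact, but it may not rely on a rounding rule.

We also use three classical ideas: the cyclotomic restriction on rational matrices of finite order [15], base-4 encoding of a history [16], and Krieger's marker lemma [17], in the greedy form familiar from distributed computing [18].

## 4 DeltaProduct in Machine Formats

A *format* is a finite set $F\subset\mathbb Q$. For $y\in[\min F,\max F]$, let $y^-$ and $y^+$ be the nearest elements of $F$ below and above $y$. Both equal $y$ if $y\in F$. A *rounding* of a matrix replaces each entry $y$ by $y^-$ or $y^+$.

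**Definition 1.** In a *run*, each head starts from its initial state, which has entries in $F$. At each step, every entry $y$ of the right side of (1) is stored as $y^-$, $y^+$ or $y$ itself. The head then outputs a rounding of the stored matrix. All these choices are arbitrary. The run *overflows* if some $y$ leaves $[\min F,\max F]$. A network *tracks $\mathcal A$ in format $F$* if, on every input, no run overflows and every run predicts every $q_t$ correctly.

The option of keeping $y$ unrounded models a wider accumulator, or a chunkwise kernel that does not store the state after each token. Let $\mathrm{depth}_r(\mathcal A)$ be the least number of layers with which Gated DeltaProduct tracks $\mathcal A$. The format, the number and size of heads, and the real weights may all depend on $\mathcal A$.

The answer is expressed through one integer sequence. With $\varphi$ denoting Euler's totient, put

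$$\Lambda(N)=\mathrm{lcm}\{d:\varphi(d)\le N\},\qquad P_0(r)=1,\qquad P_{L+1}(r)=P_L(r)\,\Lambda\big(rP_L(r)\big).\tag{2}$$

For DeltaNet ($r=1$) the sequence begins $1,\ 2,\ 24,\ 3\,855\,044\,793\,600$.

### 4.1 State-Tracking Capabilities

We state the results here and prove them in the supplementary material.

**Theorem 1.** *Let $G$ be a finite group of exponent $e$, and let $D$ be the least $L$ such that $e$ divides $P_L(r)$. Then*

$$D\le\mathrm{depth}_r(G)\le D+2.$$

*Moreover:*

1. *If $G$ is abelian, then $\mathrm{depth}_r(G)=D$.*
2. *If $L\ge1$ and $n\le rP_{L-1}(r)+1$, then $L$ layers track $S_n$.*
3. *If $p$ is prime and $G\le S_p$ has order divisible by $p$, then $\mathrm{depth}_r(G)=D=\min\{L\ge1:p\le rP_{L-1}(r)+1\}$.*

*The upper bounds use rational transition matrices and no gates.*

Write $\ln^{(k)}$ for the $k$-fold logarithm, and $\log^*x$ for the least $k$ with $\ln^{(k)}x\le1$.

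**Corollary 1.** *(i) Uniformly in $G$ and $r$, we have $\mathrm{depth}_r(G)=\max(0,\log^*e-\log^*r)+O(1)$. (ii) For fixed $L\ge1$, the least $r$ with which $L$ layers track $S_n$ is $(1+o(1))\ln^{(L-1)}n$ as $n\to\infty$.*

For fixed $n_h$, a family of groups therefore has bounded depth if and only if it has bounded exponent. Solvability, which governs diagonal recurrences, plays no role. For example, DeltaNet needs four layers for $\mathbb Z_{29}$ and three for $S_{23}$.

| $n_h$ | 1 layer | 2 layers | 3 layers |
|---|---|---|---|
| 1 | 2 | 3 | 23 |
| 2 | 3 | 23 | $\approx3.9\cdot10^{12}$ |
| 3 | 3 | 37 | $\approx3.8\cdot10^{17}$ |
| 4 | 5 | 479 | $>10^{200}$ |

*Table 1. The largest prime $p$ for which $\mathbb Z_p$, or equivalently $S_p$, can be tracked in some format.*

Theorem 1 rests on a result for general automata, in which a long word gives the network more steps to work with. Define

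$$D_r(\mathcal A)=\min\{L:\ \mathrm{ord}(w)\text{ divides }P_L(r|w|)\text{ for every nonempty word }w\}.$$

**Theorem 2.** *Let $D=D_r(\mathcal A)$.*

1. *If $\mathcal A$ is a permutation automaton, then $D\le\mathrm{depth}_r(\mathcal A)\le D+2$.*
2. *For every $\mathcal A$, the least depth at which an RWKV-7 product with $r$ factors tracks $\mathcal A$ in some format lies between $D-3$ and $D+2$.*

*If $\mathcal A$ is the minimal automaton of a language, the same bounds hold for recognizing that language.*

For the lower bound we feed the network a periodic input. We show that each head has a run whose period is governed by a *rational* matrix, even if the weights are irrational and rounding occurs. Counting eigenvalues then gives (2).

For the upper bound, the fixed-length blocks of [1, 3] are not enough. Their length grows with the number of states, and a group of small exponent can be arbitrarily large. We instead cut the input at positions chosen from the input itself. Every block is then either long, which leaves time to apply its product, or leaves the automaton's state unchanged, so that it can be skipped. Finding such cuts only requires counting the repetitions of each short word $w$ modulo $\mathrm{ord}(w)$.

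These constructions use a precision that depends on the task. For symmetric groups this can be avoided.

**Theorem 3.** *Let $n\ge2$, and let $D$ be as in Theorem 1 for $S_n$. A DeltaProduct with at most $D+2$ layers tracks $S_n$ with states and values in $\{0,1\}$, step sizes in $\{0,1,2\}$, and key entries in $\{0,\pm\frac12,1\}$. Every intermediate result of the steps $h\leftarrow h-\beta k(k^\top h-v)$ lies in $\{0,\pm\frac12,\pm1,\pm2\}$.*

All these numbers belong to the four-bit floating-point format E2M1. Precision beyond four bits thus saves at most two layers on $S_n$.

**Comparison to real-valued states.** With real states, two DeltaNet layers track every $\mathbb Z_m$ [2], and so does one layer with $n_h=2$ [1]. In machine formats these statements hold exactly when $m\mid24$ and $m\mid12$, respectively.

Siems et al. [1] also found that one layer with $n_h=2$ learns both $S_4$ and $A_5$, the rotation groups of the cube and the dodecahedron. Our model separates the two. The rotations of the cube are integer matrices and can run forever without error, whereas one layer needs $n_h=4$ for $A_5$. This concerns unbounded lengths and is compatible with good accuracy at the lengths they tested.

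**Remark 1.** Head size is a second obstruction, which depth cannot remove. Counting modulo a prime $p$ requires a head with at least $p-1$ rows, even with dense transition matrices (Theorem 4). No linear RNN with head dimension 128 counts modulo 131 in the sense of Definition 1.

## 5 Conclusion and Future Work

The constant-depth theorems for DeltaProduct and RWKV-7 depend on irrational states. With machine numbers and unspecified rounding, the depth for a group grows as the iterated logarithm of its exponent, and one layer is worth an exponential increase in $n_h$. The growth is so slow that the concrete restrictions concern networks of one to three layers.

**Limitations.** A gap of two layers remains for general groups. Like those of [1, 3], our constructions use very large lookup tables, and we make no claim about learning them. The lower bound uses all three storage options of Definition 1, so it does not apply to a network designed for one rounding rule.

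**Future Work.** It would be useful to know whether depth $D+2$ is ever necessary, and whether the lower bound survives when the state must be rounded, in an arbitrary direction, at every step.

# Supplementary Material

Appendix A bounds the roots of unity in the spectrum of a product of transition matrices. Appendix B proves the lower bounds. Appendix C gives the constructions and completes the proofs of the results in Section 4.

**Notation.** $\Phi_d$ is the $d$-th cyclotomic polynomial, $\chi_M$ is the characteristic polynomial of $M$, and $\sigma_i(M)$ is its $i$-th largest singular value. We say that $M$ *carries* $d$ if every primitive $d$-th root of unity is an eigenvalue of $M$.

A prime $p$ divides $\Lambda(N)$ exactly when $p\le N+1$. Since a prime power $d$ satisfies $d/2\le\varphi(d)<d$,

$$\mathrm{lcm}(1,\dots,N+1)\ \mid\ \Lambda(N)\ \mid\ \mathrm{lcm}(1,\dots,2N).\tag{3}$$

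Induction on (2) gives

$$P_L(s)\mid P_L(s')\ \text{ for }s\le s',\qquad P_{k+L}(s)=P_k(s)\,P_L\big(sP_k(s)\big).\tag{4}$$

## A Roots of Unity in Products of Transition Matrices

**Proposition 1.** *Let $N,d\ge1$.*

1. *Let $M$ be a scalar in $[0,1]$ times a product of $N$ generalized Householder matrices. If $M$ carries $d$, then $\varphi(d)\le N$.*
2. *Let $M=\prod_{j=1}^N(\Delta_j+E_j)$, where $\Delta_j$ is diagonal with entries in $[-1,1]$, $\mathrm{rank}\,E_j\le1$ and $\|E_j\|\le2$. If $M$ carries $d$, then $\varphi(d)\le75N$.*
3. *There is a rational matrix $R_d$ of order $d$ whose powers are all products of at most $\varphi(d)$ Householder reflections with rational entries.*

Item 2 covers RWKV-7 factors, and also generalized Householder matrices multiplied by signed diagonal gates.

*Proof.* **(1)** The case $d=1$ is trivial. The scalar must be 1, since otherwise $\|M\|<1$. Then $\mathrm{rank}(M-I)\le N$, so at most $N$ eigenvalues differ from 1.

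**(2)** Put $\Delta=\prod_j\Delta_j$ and $E=M-\Delta$. Telescoping gives $\mathrm{rank}\,E\le N$. The quantity

$$\nu(A)=\prod_i\max(1,\sigma_i(A))=\max_{k\ge0}\|\wedge^kA\|$$

is submultiplicative. Each factor of $M$ has $\sigma_1\le3$ and $\sigma_2\le1$, so $\nu(M)\le3^N$. Also $\sigma_i(E)\le\sigma_i(M)+1\le2\max(1,\sigma_i(M))$.

Let $z(u)=(u+u^{-1})/2$, which maps the punctured unit disc onto $\mathbb C\setminus[-1,1]$. The function

$$\psi(u)=\frac{\chi_M(z(u))}{\chi_\Delta(z(u))}=\det\big(I-(z(u)I-\Delta)^{-1}E\big)$$

extends holomorphically to the disc with $\psi(0)=1$. On $|u|=4/5$ we have

$$|z(u)-\cos\alpha|=\frac{|u-e^{i\alpha}|\,|u-e^{-i\alpha}|}{2|u|}\ge\frac1{40}$$

for every real $\alpha$. Hence on this circle

$$|\psi(u)|\le\prod_{i\le N}\big(1+40\sigma_i(E)\big)\le81^N\nu(M)\le243^N.$$

An eigenvalue $z(u)$ of $M$ with $|\mathrm{Im}\,z(u)|\ge\frac12$ has $|u|^{-1}-|u|\ge1$, so $|u|<5/8$. By Jensen's formula, the number $k$ of distinct such eigenvalues satisfies $k\ln(32/25)\le N\ln243$. Thus $k\le23N$.

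Now let $\zeta$ range over the primitive $d$-th roots of unity. The Ramanujan sum $\sum_\zeta\zeta^2$ has absolute value at most 3, the sum of the divisors of 2. Therefore

$$\frac{\varphi(d)-3}{2}\le\sum_\zeta(\mathrm{Im}\,\zeta)^2\le\frac{\varphi(d)}4+\frac{3k}4.$$

This gives $\varphi(d)\le3k+6\le75N$.

**(3)** Let $C$ be the cyclic shift on $\mathbb Q^d$, and let $U=\ker\Phi_d(C)$, which has dimension $\varphi(d)$. Let $R_d$ act as $C$ on $U$ and as the identity on $U^\perp$. It is rational and orthogonal, and has order $d$.

Take an orthogonal rational basis $u_1,\dots,u_{\varphi(d)}$ of $U$. Suppose a rational orthogonal matrix $R$ fixes $U^\perp$ and $u_1,\dots,u_{i-1}$ pointwise, but does not fix $u_i$. The reflection with normal $Ru_i-u_i$ is rational, fixes the same vectors, and sends $Ru_i$ to $u_i$. So at most $\varphi(d)$ such reflections reduce any power of $R_d$ to $I$. ∎

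## B Lower Bounds

**Theorem 4.** *Suppose that an $L$-layer linear RNN tracks $\mathcal A$ in some format, or recognizes in some format a language with minimal automaton $\mathcal A$. Then for every nonempty word $w$, the number $\mathrm{ord}(w)$ divides*

1. *$P_L(r|w|)$, if the network is a Gated DeltaProduct with $r$ factors;*
2. *$P_L(75r|w|)$, if each transition is a product of $r$ factors as in Proposition 1.2;*
3. *$\Lambda(n)^L$, if every head has at most $n$ rows.*

*Proof.* We prove item 1. Fix a cycle of $\delta_w$ and a word $u$ leading to a state on it. Feed the input $uwww\cdots$. Put $T_\ell=|w|P_\ell(r|w|)$, so that $T_0=|w|$ and $T_{\ell+1}=T_\ell\Lambda(rT_\ell)$.

We choose a run layer by layer so that the outputs of the first $\ell$ layers eventually have period $T_\ell$. Suppose this is done for $\ell$. The coefficients of each head in layer $\ell+1$ then eventually have period $T_\ell$. Its transitions over one period form a gated product of $rT_\ell$ generalized Householder matrices. By Lemma 1 below and Proposition 1.1, the head has a run whose output eventually has period $T_\ell\Lambda(rT_\ell)$. The choices for different heads are independent, which completes the induction.

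In the resulting run, the predictions after $uw^k$ and $uw^{k+P}$ agree for large $k$, where $P=P_L(r|w|)$. If the network tracks $\mathcal A$, the length of the cycle therefore divides $P$.

For recognition, change the last step on each of these two prefixes so that every head stores the matrix it outputs. Definition 1 allows this, and the outputs do not change. The two prefixes now end in identical stored states, so they admit identical runs on every continuation. They therefore reach the same state of the minimal automaton, and again the cycle length divides $P$.

The cycle was arbitrary, so $\mathrm{ord}(w)\mid P$. Item 2 follows in the same way from Proposition 1.2. Item 3 follows because an $n\times n$ matrix can carry $d$ only if $\varphi(d)\le n$. ∎

**Lemma 1.** *Drive a head with real coefficients $(A_t,B_t)$ that eventually have period $T$, and suppose that none of its runs overflows. Let $M$ be the product of the $A_t$ over one period. Then some run has an output that eventually has period $Tm$, where $m$ is a least common multiple of integers carried by $M$. The empty least common multiple is 1.*

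*Proof.* Columns evolve and are rounded independently, so we may assume that the state is a vector $h\in\mathbb R^n$. Run arbitrarily until the coefficients are periodic. Let $f_1,\dots,f_T$ be the exact affine updates of one period, and let $f=f_T\circ\cdots\circ f_1$, with linear part $M$. A step is *exact* if no entry is rounded when stored.

**Step 1: a closed set of configurations.** A configuration is a reachable pair $(j,h)$ of a phase $j\in\{1,\dots,T\}$ and a vector stored after applying $f_j$. Call it *discrete* if $h\in F^n$. There are finitely many discrete configurations, and every configuration has a discrete successor.

Choose a discrete configuration $\xi$ whose set of discrete descendants, itself included, is minimal under inclusion. Let $X$ be the set of all its descendants. By minimality, every member of $X$ leads back to $\xi$, and hence to every other member. In particular, each member has a predecessor in $X$. Write $X_j$ for the vectors of $X$ at phase $j$.

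If $h\in X_j$, then every rounding of $h$ is in $X_j$, since it could have been stored in place of $h$. These roundings are the vertices of the box $\prod_i[h_i^-,h_i^+]$. The vector $h$ is a convex combination of all of them with strictly positive weights.

**Step 2: the persistent component.** Put $Z=X_T\cap F^n$, and let $V$ be the span of the differences of points of $Z$. By Step 1, $\mathrm{conv}\,X_T=\mathrm{conv}\,Z$. Exact steps are allowed, so $f$ maps this polytope into itself. Hence $f$ has a fixed point $c$ in it, $V$ is $M$-invariant, and the powers of $M|_V$ are bounded.

It follows that $V=V_u\oplus V_s$ with both summands invariant, where $M^k\to0$ on $V_s$ and $M$ preserves a Euclidean norm $|\cdot|_*$ on $V_u$. Let $\pi$ be the projection onto $V_u$ along $V_s$. On the affine hull of $X_j$ define the affine map

$$\theta_j(h)=\pi\big(f_T\circ\cdots\circ f_{j+1}(h)-c\big),$$

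so that $\theta_T(h)=\pi(h-c)$. An exact step from phase $T$ multiplies $\theta$ by $M$. Every other exact step leaves $\theta$ unchanged. So all exact steps preserve $|\theta|_*$.

**Step 3: rounding never changes $\theta$.** By convexity and Step 1, $|\theta|_*$ attains its maximum over $X$ at a discrete configuration. Let $(j,h)$ be any maximizer. Then $\theta_j(h)$ is a strictly positive convex combination of the values of $\theta_j$ at the roundings of $h$, and none of these has larger norm. By strict convexity they all equal $\theta_j(h)$. So $\theta_j$ is constant on the box of $h$.

The exact successor of a maximizer is a maximizer, and all other successors lie in its box. Hence all successors of a maximizer are maximizers. By Step 1, every member of $X$ is a maximizer, so $\theta_j$ is constant on the box of every $h\in X_j$.

**Step 4: $M|_{V_u}$ is similar to a rational matrix.** By Step 3, the set $O=\theta_T(X_T)=\theta_T(Z)$ is finite. Since $\theta_T\circ f=M\theta_T$ and $M$ is injective on $V_u$, the matrix $M$ permutes $O$. Let

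$$U=\mathrm{span}\{h-h':\ h,h'\in X_T,\ \theta_T(h)=\theta_T(h')\}.$$

Then $U\subseteq V_s$ and $MU\subseteq U$. By Step 3, each $h\in X_T$ is a convex combination of points of $Z$ with the same value of $\theta_T$. So $U$, like $V$, is spanned by rational vectors.

Modulo $U$, each fibre of $\theta_T$ in $X_T$ is a single point with a rational representative, and $f$ permutes these points. Their differences span $V/U$. Thus $M$ acts on $V/U$ as a rational matrix of some finite order $m$. Its powers tend to zero on $V_s/U$, so $U=V_s$.

Consequently $M|_{V_u}$ is similar to a rational matrix of order $m$. Its characteristic polynomial is a product of cyclotomic polynomials $\Phi_d$. The matrix $M$ carries each of these $d$, and $m$ is their least common multiple.

**Step 5: the run.** Move to some $h\in X_T$ and make only exact steps from then on. We have $f^k(h)-c-M^k\theta_T(h)\to0$. So $h_t-p_t\to0$ for a sequence $p_t$ of period $Tm$ with entries in $[\min F,\max F]$.

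For any such vector $p$, the downward rounding $p^-$ is a rounding of every in-range vector close enough to $p$. Indeed, if $p_i\notin F$, nearby numbers have the same lower neighbour. If $p_i\in F$, nearby numbers have $p_i$ as a neighbour. The head may therefore output $p_t^-$ for all large $t$. ∎

## C Constructions

### C.1 Assumptions

We use the fixed-point formats $F_b=\{k2^{-b}:k\in\mathbb Z,\ |k|\le4^b\}$. Inputs are extended to times $t\le0$ by a blank letter that acts as the identity. A *window* is the list of the last $K$ tokens, for some fixed $K$.

A *signal* is a finite-valued function of $x_1,\dots,x_t$. It is *available at depth $\ell$* if, for all large $b$, there is an $\ell$-layer network in format $F_b$ with two properties: no run overflows, and in every run the signal is one fixed function of $x_t$ and the time-$t$ outputs. Networks can be placed side by side, so any function of finitely many signals available at depth $\ell$ is again available at depth $\ell$.

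An *admissible factor* is a generalized Householder matrix or, for RWKV-7 products, also a copy matrix. Unused factors are set to $I$.

### C.2 Automata and Regular Languages

**Theorem 5.** *Suppose that the 0–1 matrix of every $\delta_w$ is a product of rational admissible factors. Then $q_t$ is available at depth $D_r(\mathcal A)+2$.*

The proof uses Lemmas 2–4, which follow it.

*Proof.* Put $D=D_r(\mathcal A)$. There are finitely many maps $\delta_w$, so we can choose $N\ge1$ such that each needs at most $N$ factors. Let $W_t$ be the window of length $K=(|Q|+2)N$.

**Counting repetitions.** A nonempty word is *primitive* if it is not a proper power. Equivalently, it differs from all its nontrivial rotations. For each primitive $w$ with $|w|<N$, let $\alpha^w_t=1$ if $W_t$ is a suffix of a power of $w$, and let $\alpha_t^w=0$ otherwise.

Suppose $\alpha^w_s=\alpha^w_{s+j}=1$ with $0<j<|w|$. The occurrence of $w$ ending at time $s$ lies inside $W_{s+j}$, so $w$ equals one of its nontrivial rotations, which is impossible. Hence the times with $\alpha^w_t=1$ are at least $|w|$ apart.

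Put $c_t^w=\sum_{s\le t}\alpha_s^w$. Since $\mathrm{ord}(w)\mid P_D(r|w|)$, Lemmas 2 and 4 show that the *colour*

$$Y_t=\Big(W_t,\ \big(c_t^w\bmod\mathrm{ord}(w)\big)_w\Big)$$

is available at depth $D+1$. So is any fixed number of preceding colours, because they can be recovered from $Y_t$ and a longer window.

**Nearby equal colours give equal states.** We claim that

$$Y_s=Y_t\ \text{ and }\ 0<t-s<N\quad\Longrightarrow\quad q_s=q_t.\tag{5}$$

If the common window contains a blank, comparing the numbers of blanks gives $t\le0$, and both states are $q_0$.

Otherwise write $x_{s+1}\cdots x_t=w^j$ with $w$ primitive. Since $W_s=W_t$, the word $x_{s-K+1}\cdots x_t$ has period $t-s$, so it is a suffix of a power of $w$. Thus $\alpha^w$ equals 1 at $s,s+|w|,\dots,t$. By the spacing just proved, it vanishes at the other times in $[s,t]$. So $c_t^w-c_s^w=j$, and equality of the colours gives $\mathrm{ord}(w)\mid j$. The input up to time $s$ ends in $w^{|Q|}$, so $q_s$ lies on a cycle of $\delta_w$. Therefore $q_t=\delta_w^j(q_s)=q_s$.

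**Choosing cuts.** Number the possible colours $1,\dots,C$. In round $i=1,\dots,C$, declare as a *cut* every integer time of colour $i$ whose distance from all cuts of earlier rounds is at least $N$. The cuts have three properties.

- Every time is at distance less than $N$ from a cut, so consecutive cuts are less than $2N$ apart.
- Two cuts at distance less than $N$ were chosen in the same round, so they have the same colour.
- By induction on the rounds, whether $u$ is a cut is a fixed function of $Y_{u-\rho},\dots,Y_{u+\rho}$, where $\rho=CN$.

Call the block between consecutive cuts $u'<u$ *long* if $u-u'\ge N$. For every other block, (5) gives $q_{u'}=q_u$.

**The last layer.** If $t-\rho$ is the end of a long block, let $\mu_t$ be the transition matrix of that block. Otherwise let $\mu_t=I$. The times with $\mu_t\ne I$ are positive and at least $N$ apart. The last $N$ values of $\mu$ depend on a fixed number of recent colours. By Lemma 3, the product $\mu_t\cdots\mu_1$ is available at depth $D+2$.

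Let $u$ be the last cut with $u\le t-\rho$. Skipped blocks do not change the state, so $\mu_t\cdots\mu_1e_{q_0}=e_{q_u}$. The delay $t-u$ is less than $\rho+2N$ and is determined by recent colours. The decoder applies $x_{u+1},\dots,x_t$, read from a window, and obtains $q_t$. ∎

**Lemma 2.** *Every window is available at depth 1.*

*Proof.* For each letter $a$, use a scalar head with $h_0=0$, $k=1$, $\beta=\frac34$ and $v_t=\mathbf 1[x_t=a]$. Its exact state is $\frac34\sum_{j\ge0}4^{-j}v_{t-j}$. Every run stays in $[0,1]$. Errors shrink by a factor of 4 per step, so the output is within $3\cdot2^{-b}$ of the exact state.

If the most recent difference between two histories of $v$ is at lag $j<K$, their exact states differ by at least $\frac34 4^{-j}-4^{-j-1}\ge2\cdot4^{-K}$. For $b\ge2K+2$ the output therefore determines the last $K$ values of $v$. ∎

The next lemma is the delayed update of [1, 3], stated for irregular update times.

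**Lemma 3.** *Let $\Gamma$ be a finite monoid of matrices, each a product of at most $rT$ rational admissible factors. Let $\mu_t\in\Gamma$ be a signal with $\mu_t=I$ for $t\le0$. Suppose that the times with $\mu_t\ne I$ are always at least $T$ apart. If $(\mu_{t-T+1},\dots,\mu_t)$ is available at depth $\ell$, then $\mu_t\cdots\mu_1$ is available at depth $\ell+1$.*

*Proof.* For each $\mu\in\Gamma$, fix a factorization $\mu=A_T(\mu)\cdots A_1(\mu)$ into products of $r$ rational admissible factors. At time $t$, at most one $s\in(t-T,t]$ has $\mu_s\ne I$. Use the transition $A_{t-s+1}(\mu_s)$ if there is such an $s$, and $I$ otherwise. Take $B=0$.

In the first case the state is $A_{t-s+1}(\mu_s)\cdots A_1(\mu_s)\,\mu_{s-1}\cdots\mu_1h_0$, and the decoder applies the remaining factors of $\mu_s$. In both cases it obtains $\mu_t\cdots\mu_1h_0$.

Use one head for each $h_0=\lambda e_i$. Only finitely many rational partial products occur, so a suitable integer $\lambda\ge1$ makes all states integer vectors. For large $b$ their entries lie in $F_b$, and rounding has no effect. ∎

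**Lemma 4.** *(i) Let $\alpha_t\in\{0,1\}$ be a function of a window that vanishes for $t\le0$. Suppose that the times with $\alpha_t=1$ are always at least $\tau$ apart, and put $c_t=\sum_{s\le t}\alpha_s$. Then $c_t\bmod P_L(r\tau)$ is available at depth $L+1$. (ii) The clock $t\bmod P_L(r)$ is available at depth $L$.*

*Proof.* **(i)** The case $L=0$ is trivial. Assume the claim for $L$, and put $P=P_L(r\tau)$. Call $t$ a *carry* if $\alpha_t=1$ and $P\mid c_t$. Carries are at least $\tau P$ apart. The positions of recent carries are determined by $c_t\bmod P$ and a window.

For each $d$ with $\varphi(d)\le r\tau P$, let $\mu_t=R_d$ at carries and $\mu_t=I$ otherwise. Proposition 1.3 and Lemma 3, with $T=\tau P$, make $\lfloor c_t/P\rfloor\bmod d$ available one layer later. These residues and $c_t\bmod P$ determine $c_t$ modulo $P\Lambda(r\tau P)=P_{L+1}(r\tau)$.

**(ii)** Take $\tau=1$ and $\alpha_t=1$ for $t\ge1$. The first induction step has $P=T=1$ and needs no window, so layer 1 can perform it. Every later step also moves down one layer. ∎

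*Proof of Theorem 2.* Swaps are rational reflections and generate all permutations. Swaps and copies generate all maps $Q\to Q$. So Theorem 5 gives both upper bounds. Theorem 4.1 gives the first lower bound.

For the second, note that $P_3(s)\ge P_3(1)\ge75$ for all $s\ge1$. By (4), $P_L(75s)$ then divides $P_{L+3}(s)$. Hence Theorem 4.2 shows that an $L$-layer RWKV-7 product can succeed only if $D\le L+3$. ∎

### C.3 Group Word Problems

*Proof of Theorem 1.* Write $P_\ell=P_\ell(r)$. In the word problem, $\mathrm{ord}(w)$ is the order of the product of $w$, and every group element is a letter. By (4), $D_r(\mathcal A)$ is therefore the least $L$ with $e\mid P_L$. Theorem 2 gives $D\le\mathrm{depth}_r(G)\le D+2$.

**(1)** Cyclic factors can be tracked side by side. So it suffices to treat tokens in a finite set of nonnegative integers and to show that their sum $y_t$, taken modulo $P_\ell$, is available at depth $\ell$. This is trivial for $\ell=0$.

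Assume it for $\ell$, and put $P=P_\ell$. For each $d$ with $\varphi(d)\le rP$, let

$$\mu_t=R_d^{\lfloor y_t/P\rfloor-\lfloor y_{t-P}/P\rfloor}$$

at positive multiples $t$ of $P$, and let $\mu_t=I$ otherwise. The last $P$ values of $\mu$ are determined by $t\bmod P$, $y_t\bmod P$ and a window. For $\ell\ge1$ these are available at depth $\ell$, by Lemmas 2 and 4 and the induction hypothesis. For $\ell=0$ we have $\mu_t=R_d^{x_t}$, which needs only the token.

Lemma 3 gives $\lfloor y_{t'}/P\rfloor\bmod d$ at depth $\ell+1$, where $t'\le t$ is the last multiple of $P$. The difference $\lfloor y_t/P\rfloor-\lfloor y_{t'}/P\rfloor$ is determined by $y_t\bmod P$ and a window. Combining all $d$ gives $y_t\bmod P_{\ell+1}$.

**(2)** Put $P=P_{L-1}$. At positive multiples of $P$, let $\mu_t$ be the permutation matrix of the product of the last $P$ tokens. Let $\mu_t=I$ otherwise. Each such matrix is a product of at most $n-1\le rP$ swaps. The last $P$ values of $\mu$ are available at depth $L-1$: this follows from Lemmas 2 and 4 if $L\ge2$, and is immediate if $L=1$. Apply Lemma 3, and let the decoder multiply by the tokens of the unfinished block.

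**(3)** Let $L$ be the stated minimum. Since $p$ divides $e$ and hence $P_D$, we have $p\le rP_{D-1}+1$. So $L\le D$. Item 2 gives $\mathrm{depth}_r(G)\le L$, and we already know that $D\le\mathrm{depth}_r(G)$. ∎

*Proof of Corollary 1.* The number $N_L=rP_L(r)$ is the $L$-th iterate of $g(N)=N\Lambda(N)$, started at $r$. The primes dividing $\Lambda(N)$ are those up to $N+1$, and by (3) their higher powers contribute $O(\sqrt N\ln N)$ to its logarithm. The prime number theorem gives $\ln g(N)=(1+o(1))N$.

**(i)** We always have $g(N)\ge2N$. For large $N$ we also have $g(N)/4\ge\exp(N/4)$ and $4g(N)\le\exp(4N)$. Iterating these inequalities gives $\log^*N_L=\log^*r+L+O(1)$, uniformly in $r$ and $L$. Now $e\mid P_L(r)$ implies $e\le N_L$. Conversely, $e\le N_L$ implies $e\mid P_{L+1}(r)$ by (3). The claim follows from Theorem 1.

**(ii)** The condition $n-1\le N_{L-1}$ is sufficient by Theorem 1.2. If $p$ is the largest prime up to $n$, the condition $p-1\le N_{L-1}$ is necessary, because $p$ divides the exponent of $S_n$. Finally, $p\sim n$, and $\ln^{(L-1)}N_{L-1}\sim r$ as $r\to\infty$. ∎

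### C.4 Four-Bit Arithmetic

*Proof of Theorem 3.* In heads that perform swaps, store each coordinate $i$ twice, at positions $i$ and $i'$. On such vectors, the step with $\beta=2$, $v=0$ and unit key $\frac12(e_i+e_{i'}-e_j-e_{j'})$ swaps the values of $i$ and $j$. If $r=D=1$, then $n=2$ and one layer of such heads suffices. We exclude this case from now on.

**The clock.** Suppose $t\bmod T$ is known and $d\le rT+1$. Write a $d$-cycle as $d-1$ swaps, and apply them to a one-hot vector on a fixed schedule, once per $T$ tokens. The state and the known phase determine the number of completed periods modulo $d$. With one head for each $d$, we find that $\ell$ layers provide $t\bmod T_\ell$, where

$$T_0=1,\qquad T_{\ell+1}=T_\ell\,\mathrm{lcm}(1,\dots,rT_\ell+1).$$

We claim that $T_D\ge4P_{D-1}(r)$. For $r\ge2$ we have $T_1\ge6\ge4P_0(r)$. For $r=1$ we have $T_2=12\ge4P_1(1)$. By (3), the inequality $T_\ell\ge4P_{\ell-1}(r)$ implies $T_{\ell+1}\ge4P_\ell(r)$. This proves the claim.

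The largest prime $p\le n$ divides $P_D(r)$, so $p-1\le rP_{D-1}(r)$. Put $m=T_D/2$, which is an integer. By Bertrand's postulate,

$$n-1\le2(p-1)\le2rP_{D-1}(r)\le rm.$$

**Buffer and product.** Layer $D+1$ is the buffer of [1, Lemma 3]. For each letter $a$, a head of dimension $2m$ writes $\mathbf 1[x_t=a]$ into coordinate $t\bmod2m$, using a basis vector as key and $\beta=1$. Together with the clock, this provides the last $2m$ tokens.

Layer $D+2$ applies the product of each block of $m$ tokens as in Theorem 1.2, with one head for each of the $n$ points. This is possible because $n-1\le rm$.

All states are binary. In a swap, the partial sums of $k^\top h$ lie in $\{0,\pm\frac12,\pm1\}$. In both swaps and writes, $k^\top h-v\in\{0,\pm1\}$. Multiplying by $\beta$ and by the entries of $k$ stays within $\{0,\pm\frac12,\pm1,\pm2\}$, so no operation rounds. ∎
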